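# An Incoming Node Has Subpolynomial Amortized Influence in Regression over Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a node joins a graph, linear regression over graphs (LRG) may revise the coefficients of every existing node. We prove that large revisions cannot happen often. Let a graph expand to $n$ nodes, and add up the entrywise absolute changes of the LRG smoothing matrix over all arrivals. The resulting matrix has spectral norm at most $\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$, whereas the usual least squares argument gives $n$. The bound holds for every topology, edge weighting, arrival order and regularization strength. It determines, up to a factor $n^{o(1)}$, how often the coefficients must be refreshed to remain accurate. It also yields an online version of the localization theorem for electrical flows. Finally, we construct expanding graphs for which the norm is $\Omega(\log^{1.2}n)$, so the logarithmic localization known for fixed graphs does not survive expansion.

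**Index Terms:** Linear regression, graph expansion, graph signal processing, recursive least squares, localization of electrical flows.

## 1. Introduction

Graph-based estimators share information between nodes, so a local change of the graph can alter the estimate everywhere. This matters when the graph expands. A model that is rewritten at every arrival is of little use online, however the new model is computed. In this work, we bound the total amount of rewriting for Linear Regression over Graphs (LRG) [2].

LRG predicts a signal on $M$ nodes from an input $\mathbf x$ as $\mathbf y=\mathbf W^\top\boldsymbol\phi(\mathbf x)$, where $\boldsymbol\phi(\mathbf x)\in\mathbb R^K$ is a feature vector. Given training pairs $(\mathbf x_i,\mathbf t_i)$ and the graph-Laplacian $\mathbf L$, the coefficients minimize

$$\sum_{i=1}^N\|\mathbf t_i-\mathbf y_i\|_2^2+\alpha\|\mathbf W\|_F^2+\beta\sum_{i=1}^N\mathbf y_i^\top\mathbf L\mathbf y_i,\qquad \alpha>0,\ \beta\ge0. \tag{1}$$

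Venkitaraman, Chatterjee and Wahlberg [1] expressed the minimizer $\hat{\mathbf W}_{M+1}$ recursively through $\hat{\mathbf W}_M$. They expected the size of an update to reflect the strength of the incoming links, and they identified the growing dimension of the parameter as an obstacle to a rigorous analysis.

We ask whether this recursion settles down. One node that joins two large communities can change every prediction by a constant. Could a carefully designed expansion make a typical arrival change polynomially many predictions? Our contributions are as follows:

- We prove that the amortized influence of an incoming node on the entire model is $n^{o(1)}$, with no assumption on the expansion.
- We deduce an almost optimal bound on the number of coefficient refreshes, a bound under retuned hyperparameters, and an online localization theorem for electrical flows.
- We show that the amortized influence can be superlogarithmic, and that an individual node can be revised polynomially often.

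### 1.1. Literature survey

Learning on expanding graphs has been studied through the exact recursion of [1] and through online filter design [3]. General stability results for recursive least squares are quadratic in nature. The sum of online leverage scores is controlled by a log-determinant [4], and consequently a growing graph changes spectrally only near-linearly many times [5]. Recent algorithms maintain approximate effective resistances under insertions in subpolynomial amortized time, first for one pair [6] and then for all pairs [7]. The latter work bounds the changes of a specially constructed approximate Schur complement. These results do not bound the entrywise motion of the exact solution.

The closest earlier work concerns a fixed graph. Schild, Rao and Srivastava [8] proved that the entrywise absolute value of the transfer current matrix has spectral norm $O(\log^2n)$. Gurel-Gurevich, Nachmias and Sachdeva [9] obtained the optimal $O(\log n)$. These theorems say that an average edge of a given graph has little influence. In our problem each edge is evaluated in a different graph, the one present at its arrival, and it may be the worst edge of that graph. To our knowledge, only polynomial bounds were available in this setting.

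Our proof uses several classical tools: Rademacher–Menshov chaining [10], the Lewy–Stampacchia inequality [11], Maz'ya's truncation [12], Nash's argument [13], region growing [14], and a truncated form of the potential in [4]. We prove the versions that we need.

### 1.2. Graph signal processing

Graphs are finite and undirected, with positive edge weights $w_e$. Parallel edges are allowed. We write $\mathbf 1_v$ and $\mathbf 1_U$ for indicator vectors. For $e=ab$, put $\chi_e=\mathbf 1_a-\mathbf 1_b$ and $\nabla_ey=\chi_e^\top y$, so that $\mathbf L=\sum_ew_e\chi_e\chi_e^\top$. The local energy of a signal $h$ is

$$\Gamma(h)(v)=\sum_{e\ni v}w_e(\nabla_eh)^2 .$$

The symbols $|\cdot|$ and $\le$ act entrywise, and $\|\cdot\|_1$ is the sum of the absolute entries of a vector or matrix. If $\nu>0$, then $(\mathbf L+\operatorname{diag}\nu)^{-1}$ is entrywise nonnegative and maps $\nu$ to $\mathbf 1$.

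The letter $C$ denotes an absolute constant that may change between occurrences. The same convention applies to the constant in

$$\Xi(x)=\exp\big(C\sqrt{\ln\bar x\,\ln\ln\bar x}\big),\qquad \bar x=\max(x,16).$$

### 1.3. Linear regression for graph signals

An *expansion* is a sequence of simple graphs $\mathcal G_1\subset\dots\subset\mathcal G_n$, each obtained from its predecessor by adding one node with arbitrary edges to earlier nodes. We regard nodes that have not yet arrived as isolated, so every Laplacian $\mathbf L_M$ is $n\times n$. Define the doubly stochastic smoothing matrix

$$\mathbf S_M(\gamma)=(\mathbf I+\gamma\mathbf L_M)^{-1}.$$

Let $\boldsymbol\Phi$ and $\mathbf T$ have rows $\boldsymbol\phi(\mathbf x_i)^\top$ and $\mathbf t_i^\top$. Let $\mathbf W^0=(\boldsymbol\Phi^\top\boldsymbol\Phi+\alpha\mathbf I)^{-1}\boldsymbol\Phi^\top\mathbf T$ be the ridge solution, which ignores the graph. The normal equation of (1) is

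$$(\boldsymbol\Phi^\top\boldsymbol\Phi+\alpha\mathbf I)\hat{\mathbf W}_M+\beta\boldsymbol\Phi^\top\boldsymbol\Phi\hat{\mathbf W}_M\mathbf L_M=\boldsymbol\Phi^\top\mathbf T .$$

Write $\boldsymbol\Phi^\top\boldsymbol\Phi=\mathbf U\operatorname{diag}(\lambda_i)\mathbf U^\top$ with $\mathbf U$ orthogonal. The columns $\mathbf u_i$ of $\mathbf U$ then satisfy

$$\hat{\mathbf W}_M^\top\mathbf u_i=\mathbf S_M\Big(\frac{\beta\lambda_i}{\lambda_i+\alpha}\Big)(\mathbf W^0)^\top\mathbf u_i. \tag{2}$$

## 2. The Total Influence of Incoming Nodes

For $\gamma\ge0$, define the *total influence matrix*

$$\mathbf V=\sum_{M=1}^{n-1}\big|\mathbf S_{M+1}(\gamma)-\mathbf S_M(\gamma)\big| .$$

Its $(u,v)$ entry is the total variation, over the expansion, of the weight that node $u$ gives to the data of node $v$.

**Proposition 1.** *For every expansion and every $\gamma\ge0$,*

$$\|\mathbf V\|_2\le\Xi(n)=n^{o(1)}.$$

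*In particular, $\|\mathbf V\|_1\le n^{1+o(1)}$.*

The proof is given in Section 5. We make two observations.

First, the usual arguments fall short by polynomial factors. A trace bound gives $\|\mathbf V\|_2\le n$. For one fixed signal $t\in[-1,1]^n$, the energy inequality $\sum_M\|(\mathbf S_{M+1}-\mathbf S_M)t\|_2^2\le n$ bounds the total $\ell_1$ motion by $n^{3/2}$. Proposition 1 gives $n^{1+o(1)}$, even if the worst signal is chosen anew at every arrival.

Second, the bound does not involve the degrees or the weights. Strong links can make one arrival influential, but they cannot do so for a typical arrival.

**Corollary 1.** *Let $\mathbf Z_M=\mathbf U^\top\hat{\mathbf W}_M$. Then*

$$\Big\|\sum_M|\mathbf Z_{M+1}-\mathbf Z_M|\Big\|_F\le\Xi(n)\|\mathbf W^0\|_F .$$

*If the entries of $\mathbf W^0$ have mean square at most one, Algorithm 1 keeps every entry of $\mathbf Z_M$ accurate to $\varepsilon$ with at most $Kn\,\Xi(n)/\varepsilon$ refreshes in total.*

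Indeed, the first claim follows by applying Proposition 1 to each row in (2). Each refresh consumes more than $\varepsilon$ of the variation of one entry, so the second follows by Cauchy–Schwarz. Section 3.2 shows that this count is optimal up to the factor $\Xi(n)$.

> **Algorithm 1: Event-triggered node-recursive LRG**
>
> 1. When a node arrives, publish its column of $\mathbf U^\top\mathbf W^0$.
> 2. Compute the exact $\mathbf Z_M$ for the enlarged graph.
> 3. Refresh each published entry that differs from its exact value by more than $\varepsilon$.

Proposition 1 rests on a more general inequality. A *growing network* is a sequence of graphs $H_1\subset\dots\subset H_r$ on a common vertex set, with Laplacians $\mathbf L_k$. Each $H_k$ has one *marked edge* $e_k=a_kb_k$, of weight $w_k$, that belongs to no earlier graph. Unmarked edges may be added freely. We abbreviate $\nabla_{e_k}$ and $\chi_{e_k}$ to $\nabla_k$ and $\chi_k$.

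**Proposition 2.** *Let $\nu\ge0$, and let $y_1,\dots,y_r$ be signals on a growing network with $|y_k|\le1$ and $|\mathbf L_ky_k|\le\nu$. Then*

$$\sum_{k=1}^rw_k(\nabla_ky_k)^2\le\Xi(r)\|\nu\|_1 .$$

For one graph and one signal, this is the elementary bound $y^\top\mathbf Ly\le\|\nu\|_1$. The proposition allows both to change with every edge. It also extends the localization of electrical flows [8, 9] to arbitrary arrival orders.

**Corollary 2.** *Order the $m$ edges of an unweighted graph arbitrarily. Let $f_k$ be the unit electrical flow between the ends of the $k$th edge, in the graph formed by the first $k$ edges. Then $\frac1m\sum_k\|f_k\|_1^2\le\Xi(m)$.*

### 2.1. Retuning the hyperparameters $\alpha$ and $\beta$

As noted in [1], cross-validation changes the hyperparameters as the graph grows. By (2), the change in $\ln\gamma$ is at most the sum of the absolute changes in $\ln\alpha$ and $\ln\beta$. Retuning is therefore covered by the following result.

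**Corollary 3.** *For any $\gamma_1,\dots,\gamma_n>0$,*

$$\sum_M\|\mathbf S_{M+1}(\gamma_{M+1})-\mathbf S_M(\gamma_M)\|_1\le n\,\Xi(n)\Big(1+\sum_M\Big|\ln\frac{\gamma_{M+1}}{\gamma_M}\Big|\Big).$$

Corollaries 2 and 3 are proved in Section 5.6.

## 3. Examples

Throughout this section $\gamma=1$. To *merge* vertices means to connect them by very heavy edges. We compute in the limit of infinite weight; by continuity, large finite weights change the results arbitrarily little.

### 3.1. Superlogarithmic influence

For a fixed connected graph, let $p_u=\mathbf S\mathbf 1_u$. Pinsker's inequality gives

$$\sum_ew_e\|\mathbf S\chi_e\|_1^2\le\sum_u(\ln p_u)^\top\mathbf Lp_u=\sum_u(\ln p_u)^\top(\mathbf 1_u-p_u)\le n\ln n .$$

One might therefore expect $O(\log n)$ in Proposition 1. This is false.

**Proposition 3.** *For infinitely many $n$, some expansion has $\|\mathbf V\|_2\ge\|\mathbf V\|_1/n\ge(\ln n)^{1.2}/C$.*

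*Proof.* A *gadget of order $d$* is a growing network with terminals indexed by $\mathbb F_2^d$. Each terminal has exactly one edge, of unit weight and present from the start, leading to its own *port*. The *score* of a marked edge is the maximum of $w_k(\nabla_ky)^2$ over signals $|y|\le1$ that are harmonic in $H_k$ off the terminals. The *gain* is the sum of the scores divided by $2^d$. One marked edge between two ports gives a gadget of positive gain.

*Construction.* Fix constants $c,m,\Delta$ with $2^\Delta>m^3$, and take a gadget of order $d\ge2\Delta$. Choose $d$-dimensional subspaces $W_1,\dots,W_m$ of $\mathbb F_2^{2d+\Delta}$ such that any two intersect trivially and any three span the space. Random generators achieve this with positive probability, since each pair or triple fails with probability at most $2^{-\Delta}$.

Create new terminals and ports indexed by $\mathbb F_2^{2d+\Delta}$. In round $i=1,\dots,m$, process the cosets $X$ of $W_i$ in turn. Attach a copy of the old gadget with its weights multiplied by $c$, using the new ports in $X$ as its terminals. Let the copy grow, and then merge its own ports. A finished copy acts as a star on $X$ with edge weights $c$.

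*Signals available to a copy.* Fix a moment during the copy on $X$ in round $i$, and let $\sigma\in[-1,1]^X$. Define terminal data $t$ as follows. On $X$, put $t=\sigma$. If $v\notin X$ lies in $X+W_j$ for exactly one $j<i$, put $t(v)=\sigma(u)$ for the unique $u\in X$ with $v\in u+W_j$. Elsewhere put $t=0$.

The harmonic extension $y$ at a port $u\in X$ is the mean of $t$ at the terminal that absorbs the random walk from $u$. This walk uses an edge of round $i$ with probability at most $c$. Outside that event it can be coupled to the following walk: at each port, stop with probability $a=1/(1+(i-1)c)$, and otherwise add a uniform element of $W_j$ for a uniform $j<i$. There are three cases.

- If no index is used, the value is $\sigma(u)$.
- If only one index $j$ is used, the endpoint is uniform on $u+W_j$. It lies in each other $X+W_{j'}$ with probability $2^{-\Delta}$. The mean value is thus within $m2^{-\Delta}$ of $\sigma(u)$.
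- If at least two indices are used, the endpoint is uniform modulo each $W_i+W_{j'}$ with $j'<i$. The mean value is thus within $m2^{-\Delta}$ of zero.

Let $\theta_i\ge1-(1-a)^2$ be the probability of the first two cases, and let $\delta=2c+m2^{-\Delta}$. The linear map $\sigma\mapsto y|_X$ is within $\delta$ of $\theta_i\mathbf I$ in the $\ell_\infty$ operator norm. The image of the unit cube therefore contains the cube of radius $(\theta_i-\delta)_+$. Hence the construction multiplies the gain by at least $\sum_ic(\theta_i-\delta)_+^2$. Since

$$\int_0^\infty\Big(1-\Big(\frac s{1+s}\Big)^2\Big)^2ds=\frac73,$$

we can make this factor exceed $2.3>2^{1.2}$ by choosing $mc$ large, then $c$ small, and then $\Delta$ large. Iteration gives gadgets of order $d$ and gain at least $d^{1.2}/C$, with at most $B2^d$ vertices and edges in total, for an integer $B=d^{O(1)}$.

*Conversion to an expansion.* Replace every terminal by $B$ copies joined to its port by unit edges, and multiply all other weights by $B$. Let the vertices arrive first, with only these unit edges. Realize each further edge of weight $w$ by an incoming node joined to both ends with weight $2w$. Then $B2^d\le n\le2B2^d$.

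At the arrival that realizes a marked edge, take a signal $y$ attaining its score. Extend it by averaging at the new nodes, and by zero at nodes yet to arrive. Then $t=(\mathbf I+\mathbf L_{M+1})y$ satisfies $|t|\le3$. From $t^\top\mathbf S_Mt\ge2t^\top y-y^\top(\mathbf I+\mathbf L_M)y$ we get

$$9\|\mathbf S_M-\mathbf S_{M+1}\|_1\ge t^\top(\mathbf S_M-\mathbf S_{M+1})t\ge y^\top(\mathbf L_{M+1}-\mathbf L_M)y .$$

The right side is $B$ times the score. Summing proves the claim, because $\ln n=\Theta(d)$. ∎

### 3.2. Refreshes and individual nodes

Merge each incoming node with its predecessor, so that the smoothed signal is the running mean. Give the first $n/2$ nodes the value $0$ and the others the value $1$. The mean rises from $0$ to $1/2$ in steps of at most $2/n$. For $1/n\le\varepsilon\le1/20$, every $\varepsilon$-accurate scheme must therefore make $\Omega(n/\varepsilon)$ refreshes. Using this signal in all $K$ rows gives $\Omega(Kn/\varepsilon)$.

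Next, the spectral norm in Proposition 1 cannot be replaced by the largest row sum. Take a path $v_1,\dots,v_s$ with weights $10s^2$, and $s$ merged clusters of $1000s^2$ nodes each. Cluster $j$ has data $(-1)^j$, and all other data are zero. For $j=1,\dots,s$, let an incoming node merge cluster $j$ with $v_{s+1-j}$.

All smoothed values lie in $[-1,1]$. The current leaving this cluster along the path is thus at most $40s^2$, so its value is within $0.1$ of $(-1)^j$. Currents on the free part of the path are at most $s$, so the value at $v_1$ is within $0.2$ of $(-1)^j$. The prediction at $v_1$ therefore has total variation $\Omega(s)=\Omega(n^{1/3})$.

## 4. Discussion and Conclusions

Node-recursive LRG is stable on every expanding graph, although its dimension keeps growing. Over the whole expansion, the smoothing matrix moves by only $n^{o(1)}$ times its own size. The proof uses the fact that the updates are edges, and not merely positive semidefinite matrices.

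Our results concern the change of the exact solution. They do not bound the time needed to compute that change, or the statistical risk. The true worst-case order of $\|\mathbf V\|_2$ lies between $\log^{1.2}n$ and $\Xi(n)$, and we do not know whether it is polylogarithmic.

## 5. Proof of Propositions 1 and 2

A *configuration* consists of a growing network, a *load* $\nu$, and signals $y_k$ as in Proposition 2, such that $w_k(\nabla_ky_k)^2\ge1$ for all $k$. Its *size* is $r\ge1$, its *density* is $\kappa=r/\|\nu\|_1$, and its *width* is $\omega=\max_kw_k$. Every configuration satisfies

$$\kappa\le r,\qquad \tfrac14\le w_k\le\|\nu\|_1^2. \tag{3}$$

The first bound follows from $1\le y_k^\top\mathbf L_ky_k\le\|\nu\|_1$, and the second from $|\nabla_ky_k|\le2$. For the third, sum $\mathbf L_ky_k$ over a superlevel set of $y_k$ that separates $a_k$ from $b_k$. This gives $w_k|\nabla_ky_k|\le\|\nu\|_1$, while $w_k\le(w_k\nabla_ky_k)^2$.

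We will show that every configuration has $\kappa\le\Xi(r)$. The plan is to turn a dense configuration into one with much smaller $r\omega$ and only slightly smaller density. By (3), this cannot be repeated many times.

Fix an initial size $r_0$. By (3), we may assume that it exceeds a large constant. All later sizes are at most $r_0$. Put

$$\ell=1+\lceil\log_2r_0\rceil,\qquad q=12\ell,\qquad i_*=\lceil\sqrt{\ell\ln\ell}\,\rceil,\qquad \rho=4^{i_*}.$$

For a configuration, let $\mathbf F_k=\mathbf L_k+\operatorname{diag}\nu$. The *capacity* of a nonempty index set $X$ is

$$\operatorname{cap}(X)=\min\{\varphi^\top\mathbf F_{\max X}\,\varphi:\ \varphi(a_j)\ge1\text{ for all }j\in X\}.$$

By clipping, a minimizer can be chosen with values in $[0,1]$.

### 5.1. Two tools

Given a nonempty index set $J$ and $0<c\le1/4$, let $h_k$, for $k\in J$, minimize

$$Q_k(h)=h^\top\mathbf L_kh+\sum_v\nu(v)(1-h(v))^2+c\sum_{j\in J,\,j\le k}h(a_j)^2. \tag{4}$$

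We choose $0\le h_k\le1$, again by clipping. With $\pi_J=\sum_{j\in J}\mathbf 1_{a_j}$, stationarity gives the entrywise inequality

$$-\mathbf L_kh_k\le c\,\pi_Jh_k. \tag{5}$$

Let $\Gamma^*=\max_{k\in J}\Gamma(h_k)$, where $\Gamma(h_k)$ is computed in $H_k$.

**Lemma 1.** *With $Q^*=\min Q_{\max J}$, each of*

$$\|\Gamma^*\|_1,\qquad\sum_v\nu(v)\max_{k\in J}(1-h_k(v))^2,\qquad c\sum_{k\in J}\max\{h_k(a_k),h_k(b_k)\}^2$$

*is at most $2\ell^2Q^*$.*

*Proof.* Relabel $J$ as $1,\dots,s$. Each $Q_k$ is a sum of squares of affine residuals $R(h)$, and the set of residuals grows with $k$. Let $m_k=\min Q_k$. For $k<k'$, Pythagoras gives

$$\sum_{R\text{ in }Q_k}\big(R(h_k)-R(h_{k'})\big)^2=Q_k(h_{k'})-m_k\le m_{k'}-m_k. \tag{6}$$

The binary expansion of $s-k$ splits $[k,s]$ into intervals $[s-(i+1)2^p,\,s-i2^p]$, with at most one for each $0\le p\le\ell-2$. A residual present at time $k$ is present at the start of each of them. Thus $R(h_k)$ is $R(h_s)$ plus at most $\ell-1$ increments of the kind counted in (6).

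Apply Cauchy–Schwarz, and then include all dyadic intervals at whose start $R$ is present. For each $p$, the right sides of (6) sum to at most $Q^*$. Hence

$$\sum_R\ \max_{k:\,R\text{ in }Q_k}R(h_k)^2\le\ell^2Q^*.$$

This gives the first two bounds. For the third, use

$$c\max\{h_k(a_k),h_k(b_k)\}^2\le2c\,h_k(a_k)^2+2w_k(\nabla_kh_k)^2,$$

which holds because $c\le w_k$. The residuals on the right are distinct for distinct $k$. ∎

The second tool cuts off a signal while keeping its Laplacian under entrywise control.

**Lemma 2.** *On any graph, let $h\ge0$ and $|z|\le\max(1,h)$. Suppose that $\eta\ge0$ bounds each of $|\mathbf Lz|$, $-\mathbf Lh$ and $\Gamma(h)$ from above on $\{h<4\}$. Then some $y$ satisfies $|y|\le2$ and $|\mathbf Ly|\le8\eta$ everywhere, and $y=z$ on $\{h\le1\}$.*

*Proof.* Put $\psi=(h-1)_+^2$, $f=\max(z-\psi,-2)$ and $g=\min(z+\psi,2)$. Since $|z|-\psi\le5/4$, we have $-2\le f\le g\le2$. Moreover, $f=g=z$ on $\{h\le1\}$. Taylor's inequality gives

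$$-\mathbf L\psi\le2(h-1)_+(-\mathbf Lh)+\Gamma(h)\le7\eta\quad\text{on }\{h<4\}.$$

Where $f=-2$, we have $\mathbf Lf\le0$. At any other vertex, $h<4$ and $f$ touches $z-\psi$ from above, so $\mathbf Lf\le\mathbf L(z-\psi)\le8\eta$. Symmetrically, $\mathbf Lg\ge-8\eta$.

Let $y$ minimize $y^\top\mathbf Ly$ subject to $f\le y\le g$. If $\mathbf Ly(v)>0$, then $y(v)=f(v)$, and so $\mathbf Ly(v)\le\mathbf Lf(v)\le8\eta(v)$. The case $\mathbf Ly(v)<0$ is symmetric. ∎

### 5.2. A set of small capacity

**Lemma 3.** *Suppose that $\operatorname{cap}(X)\le d|X|$ with $0<d\le1/(1024\ell^2)$. Then there is a configuration of size at most $|X|$, width at most $4\omega$, and density at least $1/(C\ell^2d)$.*

*Proof.* Use (4) with $J=X$ and $c=256\ell^2d$. Testing with $1-\varphi$, where $\varphi$ attains the capacity, gives $Q^*\le d|X|$. By Lemma 1, at least half of the $k\in X$ have $h_k\le1/8$ at both ends of $e_k$. Keep these indices.

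By (5), Lemma 2 applies in $H_k$ to $z=y_k$ and $h=8h_k$, with

$$\eta=4\nu\max_k(1-h_k)^2+4c\,\pi_X+64\,\Gamma^*.$$

This $\eta$ does not depend on $k$, and $\|\eta\|_1\le C\ell^2d|X|$ by Lemma 1. Halve the resulting signals and multiply all weights by four. This gives a configuration with load $16\eta$. ∎

### 5.3. When all small sets have large capacity

In this subsection and the next, consider a configuration with $\kappa\ge\rho^2$, and put $\mu=r/\kappa$. Enlarge its load so that

$$\nu>0,\qquad\nu\ge\kappa^{-1}\sum_{k=1}^r\mathbf 1_{a_k},\qquad\|\nu\|_1\le3\mu. \tag{7}$$

The numbers $\kappa$ and $\mu$ keep their old values, while $\mathbf F_k$ and capacities refer to the enlarged load.

Call $J$ *$d$-robust* if $\operatorname{cap}(X)\ge d|X|$ for every nonempty $X\subset J$ with $|X|\le r/\rho$. Fix such a set, with $1\le d\kappa\le\sqrt\rho$. For $k\in J$, define

$$\mathbf D_k=d\sum_{j\in J,\,j\le k}\mathbf 1_{a_j}\mathbf 1_{a_j}^\top,\qquad\mathbf P_k=(\mathbf F_k+\mathbf D_k)^{-1}\mathbf D_k .$$

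The matrix $\mathbf P_k$ is nonnegative with row sums at most one, and acts as a low-pass filter. We first show that the low frequencies contribute little.

**Lemma 4.** $\displaystyle\sum_{k\in J}w_k(\nabla_k\mathbf P_k^qy_k)^2\le72\rho\mu$.

*Proof. Step 1: signals of small support.* Suppose that $\varphi\ge0$, and that $\varphi(a_j)>0$ for at most $r/\rho$ indices $j\in J$ with $j\le k$. For $i\in\mathbb Z$, let $X_i$ consist of those indices with $\varphi(a_j)\ge2^i$, and let $\varphi_i=\min\{(\varphi-2^{i-1})_+,2^{i-1}\}$.

Robustness gives $\varphi_i^\top\mathbf F_k\varphi_i\ge4^{i-1}d|X_i|$. The $\varphi_i$ are nonnegative nondecreasing functions of $\varphi$ with sum $\varphi$, so their energies sum to at most that of $\varphi$. Therefore

$$\varphi^\top\mathbf D_k\varphi\le d\sum_i4^{i+1}|X_i|\le16\,\varphi^\top\mathbf F_k\varphi. \tag{8}$$

*Step 2: a diagonal bound.* Write $a=a_k$ and $\mathbf F_k^-=\mathbf F_k-\frac12w_k\chi_k\chi_k^\top\succeq\frac12\mathbf F_k$. In this step, let

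$$\mathbf F=\mathbf F_k^-,\qquad\mathbf D=\mathbf D_k-s\mathbf 1_a\mathbf 1_a^\top\ \ (0\le s\le d),\qquad\mathbf P=(\mathbf F+\mathbf D)^{-1}\mathbf D .$$

Put $u_i=\mathbf P^i(\mathbf F+\mathbf D)^{-1}\mathbf 1_a\ge0$ and $n_i=u_i^\top\mathbf Du_i$. Summing the entries of $(\mathbf F+\mathbf D)u_0=\mathbf 1_a$ and of $(\mathbf F+\mathbf D)u_{i+1}=\mathbf Du_i$ gives $\mathbf 1^\top\mathbf Du_i\le1$ and $\nu(a)u_0(a)\le1$. In particular, $n_0\le u_0(a)\le\kappa$.

Let $\sigma=2\rho/(dr)$. At most $1+1/(d\sigma)\le r/\rho$ indices $j\in J$ with $j\le k$ have $u_i(a_j)>\sigma$. Apply (8) to $(u_i-\sigma)_+$, and use $u^2\le(u-\sigma)_+^2+2\sigma u$ for $u\ge0$. We obtain

$$n_i\le32\,u_i^\top\mathbf Fu_i+2\sigma .$$

On the other hand,

$$u_{i+1}^\top\mathbf Fu_{i+1}+n_{i+1}=u_{i+1}^\top\mathbf Du_i\le\tfrac12(n_i+n_{i+1}).$$

Together these give $n_{i+1}-2\sigma\le\frac{16}{17}(n_i-2\sigma)$. Since $(16/17)^{q-1}\le1/r$ and $\kappa/r\le\sigma$,

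$$\mathbf 1_a^\top\mathbf P^{2q-1}(\mathbf F+\mathbf D)^{-1}\mathbf 1_a=n_{q-1}\le3\sigma. \tag{9}$$

The equality uses $\mathbf{DP}=\mathbf P^\top\mathbf D$.

*Step 3: a potential.* For any $\mathbf F\succ0$ and diagonal $\mathbf D\ge0$, the eigenvalues of $\mathbf P=(\mathbf F+\mathbf D)^{-1}\mathbf D$ lie in $[0,1)$. Define

$$\Psi(\mathbf F,\mathbf D)=\sum_{i\ge2q}\frac{\operatorname{tr}\mathbf P^i}{i}\ge0 .$$

This is convex in $\mathbf F$. For $\mathbf D\succ0$, each term is the trace of a convex function of $\mathbf D^{-1/2}\mathbf F\mathbf D^{-1/2}$, and the general case follows by continuity. From $\mathrm d\mathbf P=(\mathbf F+\mathbf D)^{-1}[\mathrm d\mathbf D(\mathbf I-\mathbf P)-\mathrm d\mathbf F\,\mathbf P]$ we get

$$\mathrm d\Psi=-\operatorname{tr}(\mathbf P^{2q}\mathbf F^{-1}\mathrm d\mathbf F)+\operatorname{tr}\big(\mathbf P^{2q-1}(\mathbf F+\mathbf D)^{-1}\mathrm d\mathbf D\big).$$

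Here $\mathbf P^{2q}\mathbf F^{-1}=\mathbf P^q\mathbf F^{-1}(\mathbf P^q)^\top\succeq0$.

Start with $\mathbf D=0$, where $\Psi=0$. Process each $k\in J$ in increasing order, in three moves:

1. Raise $\mathbf F$ to $\mathbf F_k^-$. This does not increase $\Psi$.
2. Raise $\mathbf D$ to $\mathbf D_k$. By (9), this increases $\Psi$ by at most $3\sigma d=6\rho/r$.
3. Raise $\mathbf F$ to $\mathbf F_k$. By convexity, this decreases $\Psi$ by at least $\frac12w_k\chi_k^\top\mathbf P_k^{2q}\mathbf F_k^{-1}\chi_k$.

Since $\Psi\ge0$, it follows that $\sum_kw_k\chi_k^\top\mathbf P_k^{2q}\mathbf F_k^{-1}\chi_k\le12\rho$. Finally, $y_k^\top\mathbf F_ky_k\le2\|\nu\|_1\le6\mu$, so Cauchy–Schwarz gives

$$(\nabla_k\mathbf P_k^qy_k)^2\le6\mu\,\chi_k^\top\mathbf P_k^{2q}\mathbf F_k^{-1}\chi_k .$$

Multiplying by $w_k$ and summing proves the lemma. ∎

The high frequencies therefore carry most of the gradients. We now bound their amplitude and rescale them.

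**Lemma 5.** *Suppose also that $|J|\ge r/\ell$. Then some $J'\subset J$ with $|J'|\ge|J|/2$ indexes a configuration on the same network, with all weights multiplied by $\lambda=C\ell^4/(d\kappa)$, whose load satisfies $\|\nu'\|_1\le C\ell^4\mu$.*

*Proof.* Use (4) with $c=d/q\le1/4$. Testing with $h=0$ gives $Q^*\le3\mu$. Suppress the index $k$, and put $g=(\mathbf F+\mathbf D)^{-1}\nu$. Then

$$h=(\mathbf F+\mathbf D/q)^{-1}\nu=\sum_{i\ge0}(1-1/q)^i\mathbf P^ig\ \ge\ \frac13\sum_{i<q}\mathbf P^ig .$$

Since $\mathbf I-\mathbf P=(\mathbf F+\mathbf D)^{-1}\mathbf F$ and $|\mathbf Fy|\le2\nu$, we have $|(\mathbf I-\mathbf P)y|\le2g$. Hence

$$z=y-\mathbf P^qy=\sum_{i<q}\mathbf P^i(\mathbf I-\mathbf P)y$$

satisfies $|z|\le6h$, as well as $|z|\le2$. The identity $\mathbf{FP}=\mathbf D(\mathbf I-\mathbf P)$ gives $\mathbf Fz=\mathbf Fy-\mathbf D\mathbf P^{q-1}(\mathbf I-\mathbf P)y$. Therefore

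$$|\mathbf Lz|\le4\nu+6\mathbf Dh. \tag{10}$$

Put $\tau^2=288\ell^4/(d\kappa)$. By Lemma 1, at most $r/(4\ell)$ indices have $h_k>\tau$ at an end of $e_k$. By Lemma 4, at most $288\rho\mu\le r/(4\ell)$ indices have $w_k(\nabla_k\mathbf P_k^qy_k)^2>1/4$. Let $J'$ consist of the other indices in $J$. They satisfy $w_k(\nabla_kz_k)^2\ge1/4$.

By (5) and (10), Lemma 2 applies to $z_k/(6\tau)$ and $h_k/\tau$, with

$$\eta=\nu/\tau+4d\,\pi_J+\Gamma^*/\tau^2 .$$

Halve the resulting signals and multiply the weights by $\lambda=576\tau^2$. This gives a configuration on $J'$ with load $\nu'=4\lambda\eta$. The bound on its load follows from

$$\tau^2\|\eta\|_1\le3\tau\mu+4dr\tau^2+6\ell^2\mu\le C\ell^4\mu. \qquad ∎$$

### 5.4. The iteration

**Lemma 6.** *From a configuration with $\kappa\ge\rho^2$ one can obtain a configuration with*

$$r'\le r,\qquad\kappa'\ge\kappa/(C\ell^9),\qquad r'\omega'\le\rho^{-1/4}r\omega .$$

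*Proof.* Let $d_i=2^i/\kappa$ for $0\le i\le i_*$. By (7), $J_0=\{1,\dots,r\}$ is $d_0$-robust. Obtain $J_{i+1}$ from $J_i$ by repeatedly deleting sets $X$ with $|X|\le r/\rho$ and $\operatorname{cap}(X)<d_{i+1}|X|$, until none remains. Then each $J_i$, and each of its subsets, is $d_i$-robust. Since $i_*+1\le\ell$, one of the following cases occurs.

*Case 1: $|J_{i_*}|\ge r/\ell$.* Apply Lemma 5 with $d\kappa=\sqrt\rho$. The new density is at least $\kappa/(C\ell^5)$, and the new width is at most $C\ell^4\omega/\sqrt\rho\le\rho^{-1/4}\omega$.

*Case 2: $J=J_i\setminus J_{i+1}$ has at least $r/\ell$ elements, for some $i<i_*$.* Put $d=d_i$. The set $J$ is $d$-robust, and it is a disjoint union of deleted sets $X$ with $\operatorname{cap}(X)<2d|X|$. Let $\varphi_X$ attain this capacity. Give each edge the length

$$\xi_e=\max\{|\nabla_e\varphi_X|:\ e\in H_{\max X}\},$$

where an empty maximum is zero. Then $\sum_ew_e\xi_e^2\le2dr$. Let $\operatorname{dist}_k$ denote distance in $H_k$ under these lengths.

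For $k\in X$, we have $\varphi_X\ge1/2$ on the $\operatorname{dist}_k$-ball of radius $1/2$ around $a_k$. By (7),

$$\#\{j:\operatorname{dist}_k(a_k,a_j)\le\tfrac12\}\le4\kappa\operatorname{cap}(X)\le4r/\sqrt\rho. \tag{11}$$

Apply Lemma 5 to obtain $J'$, $\lambda$ and $\nu'$. We divide $J'$ into clusters, working backwards in time. Put $\delta=1/(4\ell)$. Take the largest remaining $k\in J'$, and let $B_t$ be the set of remaining indices $j$ with $\operatorname{dist}_k(a_k,a_j)\le2t\delta$. Since $2^\ell>r$, some $0\le t<\ell$ has $|B_{t+1}|\le2|B_t|$. Declare $Y=B_t$ a cluster, delete $B_{t+1}$, and repeat.

The clusters contain at least $|J'|/2\ge r/(4\ell)$ indices in total. By (11), each has at most $4r/\sqrt\rho$ elements. For a cluster $Y$ with largest index $k$, define

$$\zeta_Y(v)=\Big(1-\delta^{-1}\min_{j\in Y}\operatorname{dist}_k(v,a_j)\Big)_+ .$$

These signals have disjoint supports. Indeed, suppose that a cluster $Y'$ formed after $Y$ had a support vertex in common with it. The graph used for $Y'$ is contained in $H_k$, so some $j\in Y'$ would satisfy $\operatorname{dist}_k(a_k,a_j)\le2(t+1)\delta$. This index would already have been deleted.

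Each edge therefore meets at most two supports. Writing $\operatorname{cap}'$ for capacity in the configuration on $J'$, we get

$$\sum_Y\operatorname{cap}'(Y)\le2\lambda\delta^{-2}\sum_ew_e\xi_e^2+\|\nu'\|_1\le C\ell^6\mu .$$

Some cluster thus has $\operatorname{cap}'(Y)\le(C\ell^7/\kappa)|Y|$. As $\kappa\ge\rho^2$, Lemma 3 applies to it. The resulting configuration has density at least $\kappa/(C\ell^9)$, size at most $4r/\sqrt\rho$, and width at most $4\lambda\omega\le C\ell^4\omega$. ∎

*Proof of Proposition 2.* Start from a configuration of size $r_0$ and density $\kappa_0\ge\rho^2$, and apply Lemma 6 while the density is at least $\rho^2$. By (3), the product $r\omega$ is initially at most $r_0^3$ and always at least $1/4$. The process therefore stops after $O(\ell/\ln\rho)$ steps, and

$$\kappa_0\le\rho^2(C\ell^9)^{O(\ell/\ln\rho)}=\exp\big(O(\sqrt{\ell\ln\ell})\big).$$

The same bound is immediate if $\kappa_0<\rho^2$. Thus every configuration has $\kappa\le\Xi(r)$.

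Now sort the terms $w_k(\nabla_ky_k)^2$ of Proposition 2 as $s_1\ge s_2\ge\cdots$. If $s_j>0$, keep the indices of the $j$ largest terms, and divide the weights and the load by $s_j$. This is a configuration of density $js_j/\|\nu\|_1$. Hence $s_j\le\Xi(r)\|\nu\|_1/j$. Summing over $j$ costs a logarithm, which is absorbed in $\Xi$. ∎

### 5.5. Deriving the final bound on the smoothing matrix

*Proof of Proposition 1.* Assume $\gamma>0$ and absorb it in the weights. Insert the at most $n^2$ edges one at a time. By the triangle inequality, this can only increase $\mathbf V$ entrywise.

Consider the $k$th edge, of weight $w$. Let $\mathbf S$ be the smoothing matrix before its insertion, and put $R=\chi_k^\top\mathbf S\chi_k$. Split the edge into a marked edge of weight $w_k=\min(w,1/R)$, followed by an unmarked parallel remainder. Let $\mathbf S'$ be the smoothing matrix just after the marked edge, and put

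$$x_k=\mathbf S'\chi_k=\mathbf S\chi_k/(1+w_kR).$$

By the Sherman–Morrison formula, the absolute change caused by the whole edge is

$$\frac{w}{1+wR}\,|\mathbf S\chi_k|\,|\mathbf S\chi_k|^\top\le4w_k|x_k|\,|x_k|^\top .$$

Thus $g^\top\mathbf Vg\le4\mathcal N(g)^2$ for $g\ge0$, where $\mathcal N$ is the seminorm given by $\mathcal N(g)^2=\sum_kw_k(g^\top|x_k|)^2$.

Fix a set $U$ of nodes. Let $t_k$ equal $\operatorname{sign}x_k$ on $U$ and zero elsewhere, and put $y_k=\mathbf S't_k$. Then $|y_k|\le1$ and $\nabla_ky_k=\mathbf 1_U^\top|x_k|$. Add a ground vertex $o$, joined to every node by an unmarked unit edge, and set $y_k(o)=0$. In this network, the Laplacian of $y_k$ equals $t_k$ on the nodes and $-\mathbf 1^\top t_k$ at $o$. Proposition 2 with $\nu=\mathbf 1_U+|U|\mathbf 1_o$ gives

$$\mathcal N(\mathbf 1_U)^2\le\Xi(n)|U| .$$

For general $g\ge0$, sort its entries as $g_1\ge\dots\ge g_n\ge g_{n+1}=0$ and decompose it into indicators of level sets. Then

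$$\frac{\mathcal N(g)}{\sqrt{\Xi(n)}}\le\sum_j(g_j-g_{j+1})\sqrt j\le\sum_j\frac{g_j}{\sqrt j}\le\sqrt{1+\ln n}\,\|g\|_2 .$$

Since $\mathbf V$ is symmetric and nonnegative, its spectral norm is attained at a nonnegative vector. ∎

### 5.6. The remaining corollaries

*Proof of Corollary 2.* Discard vertices that are isolated in the final graph, and let $\nu$ be its degree vector. Let $\mathbf L_k$ be the Laplacian of the first $k$ edges. Put $\mathbf N_j=4^{-j}\operatorname{diag}\nu$ and $\mathbf G_j=(\mathbf L_k+\mathbf N_j)^{-1}$, and write $\|\nabla p\|_1=\sum_{i\le k}|\nabla_ip|$.

We first use an entropy estimate of the kind employed in [9]. For $p=\mathbf G_j\mathbf 1_v$, the vector $\pi=\mathbf N_jp$ is a probability vector on the component of $v$. On that component, Jensen's inequality gives

$$(\ln p)^\top\mathbf L_kp=\sum_u\pi(u)\ln\frac{p(v)}{p(u)}\le\ln\big(2m\,4^{-j}p(v)\big)\le\ln2m .$$

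Combine this with $(s-t)^2\le\frac{s+t}2(s-t)(\ln s-\ln t)$, Cauchy–Schwarz, and $\nu^\top p=4^j$. We get $\|\nabla\mathbf G_j\mathbf 1_v\|_1\le2^j\sqrt{\ln2m}$.

The flow $f_k$ has a potential $u$ with $\mathbf L_ku=\chi_k$ and $|u|\le1$, because the $k$th edge is present. With $s=\lceil\log_22m\rceil$, the resolvent identity gives

$$u=\mathbf G_0\chi_k+\frac34\sum_{j=0}^{s-1}\mathbf G_{j+1}\mathbf N_j\mathbf G_j\chi_k+\mathbf G_s\mathbf N_su .$$

Consequently,

$$\|f_k\|_1\le\sqrt{\ln2m}\,\Big(3+\sum_{j=0}^{s-1}2^{j+1}\|\mathbf N_j\mathbf G_j\chi_k\|_1\Big).$$

Now $\|\mathbf N_j\mathbf G_j\chi_k\|_1=\nabla_ky$ for $y=\mathbf G_j\mathbf N_j\operatorname{sign}(\mathbf G_j\chi_k)$. This signal has $|y|\le1$ and $|\mathbf L_ky|\le2\cdot4^{-j}\nu$. Proposition 2 therefore gives $\sum_k\|\mathbf N_j\mathbf G_j\chi_k\|_1^2\le4^{-j}m\,\Xi(m)$. The triangle inequality in $\ell_2$ completes the proof. ∎

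*Proof of Corollary 3.* For $\gamma\ge\gamma'>0$, we have $\mathbf S_M(\gamma)=\boldsymbol\Pi_M\mathbf S_M(\gamma')=\mathbf S_M(\gamma')\boldsymbol\Pi_M$, where

$$\boldsymbol\Pi_M=\frac{\gamma'}\gamma\mathbf I+\Big(1-\frac{\gamma'}\gamma\Big)\mathbf S_M(\gamma)$$

is doubly stochastic. Hence $\|\mathbf S_M(\gamma)-\mathbf S_M(\gamma')\|_1\le2n\ln(\gamma/\gamma')$, which accounts for the changes of parameter. For the changes of graph, the resolvent identity gives

$$\mathbf S_M(\gamma)-\mathbf S_{M+1}(\gamma)=\frac\gamma{\gamma'}\,\boldsymbol\Pi_M\big(\mathbf S_M(\gamma')-\mathbf S_{M+1}(\gamma')\big)\boldsymbol\Pi_{M+1}.$$

Rounding each $\gamma_M$ down to a power of two thus loses at most a factor two in $\|\cdot\|_1$. At most $2+\sum_M|\log_2(\gamma_{M+1}/\gamma_M)|$ distinct powers occur, and Proposition 1 applies to each of them. ∎

## References

[1] A. Venkitaraman, S. Chatterjee, and B. Wahlberg, "Recursive prediction of graph signals with incoming nodes," arXiv:1911.11542, 2019.

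[2] A. Venkitaraman, S. Chatterjee, and P. Händel, "Predicting graph signals using kernel regression where the input signal is agnostic to a graph," *IEEE Trans. Signal Inf. Process. Netw.*, 2019.

[3] B. Das and E. Isufi, "Online graph filtering over expanding graphs," arXiv:2409.07204, 2024.

[4] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," in *Proc. APPROX/RANDOM*, 2016.

[5] G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, and G. Zöcklein, "Partially-dynamic all-pairs maxflow and effective resistance via stable sparsifiers," arXiv:2608.26037, 2026.

[6] J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, "Incremental approximate maximum flow on undirected graphs in subpolynomial update time," in *Proc. SODA*, 2024.

[7] G. Goranci, R. Kyng, M. Probst Gutenberg, Y. Zhao, and G. Zöcklein, "Incremental all-pairs effective resistance in almost-linear time," arXiv:2612.24247, 2026.

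[8] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," in *Proc. SODA*, 2018.

[9] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva, "A tight bound on localization of electrical flows," preprint, 2026.

[10] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*, American Mathematical Society, 1989.

[11] H. Lewy and G. Stampacchia, "On the smoothness of superharmonics which solve a minimum problem," *J. Analyse Math.*, vol. 23, 1970.

[12] V. Maz'ya, *Sobolev Spaces*, Springer, 1985.

[13] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, 1958.

[14] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, vol. 46, 1999.
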